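\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\title{Decentralized Coded Caching When Only Some Users\\ Report Their Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{Decentralized coded caching} is studied for a server that knows the cache contents of only some of its users. Every user stores an independent random subset of the bits of $N$ files, and the cache capacities may be distinct. \textit{Registered} users report which bits they hold and which file they request. About the remaining users, the server knows only a common lower bound on their capacities and the set $D$ of files that they request. The minimum delivery rate over all schemes, linear or not, is determined in the limit of large files, for any number of users and any capacities, provided that every file requested by two or more registered users belongs to $D$. The formula can fail without this condition. The condition always holds if the unregistered users do not report their requests either, and the exact worst-case rate follows for this case. In particular, if each cache is at least $1.45$ times as large as the previous one, reports from the $N$ users with the smallest caches suffice to attain the worst-case rate of a server that knows every cache.
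\end{abstract}

\section{Introduction}\label{s:intro}

Coded caching reduces peak traffic by sending one message that several users decode in different ways, each with the help of its own cache \cite{MAN}. In the decentralized version \cite{MANdec}, users store random bits of every file during a \textit{placement phase}, with no coordination. The coordination is instead deferred to the \textit{delivery phase}, in which the server must know exactly which bits each user holds. With $K$ users, it collects $K$ reports and splits every file into $2^K$ subfiles. The cost of this splitting for files of finite size is analyzed in \cite{Shanmugam}.

Distinct cache capacities were considered by Wang \textit{et al.} \cite{Wang}, who serve distinct requests by zero-padded XORs and show that this is optimal for the random placement. Mohammadi Amiri, Yang and G\"und\"uz \cite{AYG,AYGlong} lowered the rate when there are more users than files, by grouping the users according to their requests; see \cite{WanMore} for equal capacities. For equal capacities, the optimal rate of every demand was found by Yu, Maddah-Ali and Avestimehr \cite{YMA}. All these works assume that the server knows every cache.

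Following \cite{MANdec}, the server in \cite{AYG} chooses between two procedures. CODED DELIVERY sends XORs of subfiles, and uses the cache contents of all the users. RANDOM DELIVERY sends random linear combinations of each file, and uses the cache contents of none. The worst case in \cite{AYG} occurs when the $N$ users with the smallest caches request different files, and a large number of other users share their requests. This suggests a question. \textit{Do these other users have to report their caches at all, and what is the optimal rate if only a given subset of the users do?}

The closest earlier work is \textit{blind index coding}, introduced by Kao, Maddah-Ali and Avestimehr \cite{Kao}, where the sender knows only the amount of each user's side information. They determine the capacity for two users, for the symmetric case, and for some three-user instances, and give inner and outer bounds otherwise. Two of their ideas are used here: adding random combinations of one message to uncoded bits of the others, and an entropy inequality for randomly sampled bits. Their messages are distinct, and each user knows an unidentified random fraction of each unwanted message. In our problem, known and unknown random caches are present together, and requests may repeat.

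In this paper, we determine the optimal rate for any set of registered users with any capacities, when the server knows a common lower bound on the other capacities. The one condition on the demands is that a file requested by several registered users is also requested by an unregistered user (Theorem~\ref{t:main}). The result gives the exact worst-case rate when the unregistered users send nothing, and a necessary and sufficient condition for their silence to cost nothing. We also solve one case in which the server knows the individual capacities of the unregistered users: they request other files than the registered users, their caches are no larger, and the registered requests are distinct (Theorem~\ref{t:known}). All the results concern independent uncoded placement and file size tending to infinity.

Section~\ref{s:model} describes the system model. Section~\ref{s:scheme} presents the delivery scheme and its optimality. Consequences and comparisons with earlier schemes are given in Section~\ref{s:comparison}, and Section~\ref{s:conc} concludes the paper. The proofs of the theorems are in the appendices.

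\textit{Notations:} We write $[i:j]=\{i,\ldots,j\}$ and $x^+=\max\{x,0\}$. Bitwise XOR is denoted by $\oplus$, and shorter arguments are padded with zeros. A \textit{random combination} of a set of bits is their binary linear combination with independent uniform coefficients. A \textit{down-set} is a family of sets that is closed under taking subsets.

\section{System Model}\label{s:model}

A server holds $N$ files $W_1,\ldots,W_N$, each consisting of $F$ independent uniform bits, and is connected to $K$ users by an error-free shared link. User $k$ has capacity $M_kF$ bits, and we let $q_k=M_k/N\in(0,1)$. It caches each bit of the library independently with probability $q_k$, and later requests the file $W_{d_k}$.

Users $1,\ldots,L$ are \textit{registered}. Their capacities, their requests and the positions of their cached bits are known to the server and to all the users. The other users are \textit{unregistered}, and the positions of their cached bits are private. The server knows a number $b\in(0,1)$ such that $q_k\ge b$ for each of them, and the nonempty set $D\subseteq[1:N]$ of their requests. We write $\eps=1-b$. Unregistered users that do not report their requests are called \textit{silent}; they correspond to $D=[1:N]$.

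Let $\omega$ consist of the cached positions of the registered users and a random seed shared by everyone. The server sends a message $X$ of $RF$ bits, which is an arbitrary function of the library and $\omega$. Each user decodes from $X$, $\omega$ and its own cache. The rate $R$ is \textit{achievable} if, as $F\to\infty$, the error probability vanishes for every registered user, and for an unregistered user with any request in $D$ and any caching probability of at least $b$. Probabilities are taken over the files, the placement and the seed. Since a user can discard bits, it suffices to consider unregistered users with caching probability exactly $b$. We denote the infimum of the achievable rates by $R^*$.

The demands are called \textit{admissible} if every file requested by two or more registered users belongs to $D$.

\section{Decentralized Coded Caching with Unregistered Users}\label{s:scheme}

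We begin with an example in which the silent users are served at no extra rate.

\begin{exmp}
Let $N=L=2$, $q_1=q_2=1/2$, $d_1=1$ and $d_2=2$, and let there be any number of silent users with $b=5/8$. Terms of order $o(F)$ are ignored in this example. The two registered users alone need rate $3/4$. RANDOM DELIVERY serves everyone at rate $1$. Consider instead three messages, each of $F/4$ bits:
\begin{itemize}
\item $X_1$ consists of random combinations of all the bits of $W_1$;
\item $X_2$ consists of random combinations of all the bits of $W_2$;
\item $X_3$ is the XOR of random combinations of the half of $W_1$ cached by user 2, and random combinations of the half of $W_2$ cached by user 1.
\end{itemize}
User 1 cancels $W_2$ from $X_3$ and obtains the $F/4$ missing bits that user 2 holds. It then obtains the other $F/4$ missing bits from $X_1$. User 2 does likewise.

A silent user misses $3F/16$ bits in each of the four half-files. One half-file appears in at least one message, any two appear in at least two messages, and any three appear in all three messages. Hence every collection of half-files appears in at least as many equations as it has unknowns, and the user can solve for both files. The rate $3/4$ therefore serves all the users. \qed
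\end{exmp}

\subsection{Placement Phase}

For each file requested by a registered user, we choose one registered requester with the smallest capacity, and call it the \textit{leader} of the file. The leaders are labeled $1,\ldots,m$ so that $q_1\le\cdots\le q_m$. For a set $J$ of files, $\ell(J)$ is the set of their leaders; some files may have none. Let
\[
O=\{k\in[1:m]: d_k\notin D\},\qquad G=[1:L]\setminus O .
\]
In this section the demands are admissible. Each user in $O$ is then the only requester of its file, and $G$ is the disjoint union of the groups $G_n$, $n\in D$, where $G_n$ is the set of registered users requesting $W_n$.

Before the delivery, each user in $G_n$ uses the shared seed to ignore a random part of its cache, so that its caching probability becomes that of its leader. From now on, $q_k$ denotes this reduced value. Let $\cT$ be a random subset of $[1:L]$ that contains each $k$ independently with probability $q_k$. The laws of $\cT$, $\cT\cap O$ and $\cT\cap G$ are denoted by $\mu$, $\mu_O$ and $\mu_G$. The subfile $W_{n,Q}$ consists of the bits of $W_n$ whose set of registered holders is exactly $Q$. With probability tending to one, it has $\mu(Q)F+o(F)$ bits. The unregistered users play no part in this splitting.

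For $A\subseteq[1:m]$ and $t\in(0,1]$, define
\begin{equation}\label{e:rho}
\pi(A)=\prod_{k\in A}(1-q_k),\qquad
\rho_t(A)=\sum_{k\in A}t(1-q_k)\prod_{j\in A,\,j<k}(1-tq_j),\qquad \rho=\rho_1 .
\end{equation}
Here $\rho(A)$ is the rate of the scheme of \cite{Wang} for the users in $A$ alone.

\subsection{Delivery Phase}

Give leader $k$ the \textit{height} $y_k=(1-q_k)/q_k$, so that $y_1\ge\cdots\ge y_m$. The leaders \textit{active} at height $h$ form the set $\cA_h=\{k\in[1:m]:y_k>h\}$. Let $\Lambda_A$ be the largest height in $\cT\cap A$, with $\Lambda_A=0$ if this set is empty, and put
\begin{equation}\label{e:Gamma}
\Gamma_\theta(A)=\E\max\{\theta,\Lambda_A\}=\theta+\int_\theta^\infty\big(1-\pi(A\cap\cA_h)\big)\,dh .
\end{equation}
A \textit{prefix} of $O$ is a set $O\cap[1:j]$ with $0\le j\le m$. For $s\ge0$, let
\begin{equation}\label{e:Psi}
\Psi(s)=\max_{P\text{ a prefix of }O}\Big\{\rho(P)+\pi(P)\big[s+\rho_\eps(O\setminus P)\big]\Big\}.
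\end{equation}
The scheme has one parameter, the smallest $\theta\ge0$ such that
\begin{equation}\label{e:theta}
\Gamma_\theta\big(O\cup\ell(J)\big)\ge\Psi(\eps|J|)\qquad\text{for every nonempty }J\subseteq D .
\end{equation}

The points $0,\theta,y_1,\ldots,y_m$ cut the interval from $0$ to their maximum into \textit{layers}. On a layer $(h',h'')$, the active set is a constant set $\cA$. A user in $G$ is called active if its leader is. A \textit{block} $\beta$ is a layer together with a set $S\subseteq O\cap\cA$, and its \textit{width} is
\[
w_\beta=(h''-h')\Pr\{\cT\cap O\cap\cA=S\}.
\]
The block is \textit{open} if $S\ne\emptyset$ or $h''\le\theta$, and \textit{closed} otherwise. For each $T\subseteq G$, the block contains one string $X^\beta_T$ of $\lfloor w_\beta\mu_G(T)F\rfloor$ bits. The strings are built from three ingredients.

\textit{Part 1: Bits for the users in $O$.} For each $Q\subseteq[1:L]$, form the zero-padded XOR $\bigoplus_{k\in Q\cap O}W_{d_k,Q\setminus\{k\}}$. The subfile of user $k$ has nominal length $y_k\mu(Q)F$, so position $h\mu(Q)F$ of this XOR involves exactly the users in $Q\cap O\cap\cA_h$. For $S\neq\emptyset$, let $Y^\beta_T$ be the concatenation of the segments between positions $h'\mu(Q)F$ and $h''\mu(Q)F$, over all $Q$ with $Q\cap O\cap\cA=S$ and $Q\cap G=T$. Its nominal length is $w_\beta\mu_G(T)F$. For $S=\emptyset$, let $Y^\beta_T=0$. Subfiles are cut or zero-padded to their nominal lengths, and the $o(F)$ bits lost through cutting and rounding are sent uncoded. These XORs are deliberately left unmixed, so that an unregistered user can cancel some of their bits, as in \cite{Kao}.

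\textit{Part 2: Bits for the users in $G$.} Let $n\in D$ have an active leader $j$, and let $T\subseteq G$ with $G_n\not\subseteq T$. The string $U^\beta_{n,T}$ consists of $\lfloor w_\beta\mu_G(T)F/y_j\rfloor$ random combinations of the bits of $W_n$ that are cached by all the users in $S\cup T$. This length equals $\lfloor w_\beta\mu_G(T\cup\{k\})F\rfloor$ for every $k\in G_n\setminus T$.

\textit{Part 3: Bits for the unregistered users.} In an open block, $V^\beta_T$ consists of $\lfloor w_\beta\mu_G(T)F\rfloor$ random combinations of the bits of \textit{all} the files in $D$ that are cached by all the users in $S\cup T$. In a closed block, $V^\beta_T=0$.

All the coefficients are independent, and are drawn from the shared seed. The server forms
\begin{equation}\label{e:X}
X^\beta_T=Y^\beta_T\oplus V^\beta_T\oplus\bigoplus_{k\in T,\ k\text{ active}}U^\beta_{d_k,T\setminus\{k\}}
\end{equation}
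and transmits according to Algorithm~\ref{a:delivery}, where $\delta>0$ is arbitrarily small. In a closed block, the omitted strings can be computed from the others, as in \cite{YMA}. In an open block, this saving is not used, and the strings can mix different files.

\begin{algorithm}[t]
\caption{Delivery Phase with Unregistered Users}\label{a:delivery}
\begin{algorithmic}[1]
\State find the smallest $\theta\ge0$ satisfying \eqref{e:theta}
\For{each open block $\beta$}
\State send $X^\beta_T$ for every $T\subseteq G$
\EndFor
\For{each closed block $\beta$}
\State send $X^\beta_T$ for every $T\subseteq G$ that contains an active leader
\EndFor
\State send $\lfloor\delta F\rfloor$ further random combinations of each file in $D$
\end{algorithmic}
\end{algorithm}

\subsection{Delivery Rate Analysis}

For a set $P$ of leaders, let $d(P)$ be the set of their requests.

\begin{theorem}\label{t:main}
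In the model of Section~\ref{s:model}, for any $N$ and $L$, any capacities, any $b\in(0,1)$ and any admissible demands,
\begin{equation}\label{e:main}
R^*=\max_{P\subseteq[1:m]}B(P),\qquad
B(P)=\rho(P)+\pi(P)\Big[\eps\,|D\setminus d(P)|+\rho_\eps(O\setminus P)\Big].
\end{equation}
Algorithm~\ref{a:delivery} approaches this rate as $\delta\to0$. For demands that are not admissible, the right-hand side remains a lower bound on $R^*$.
\end{theorem}

Achievability is proved in Appendices~\ref{ap:lemmas} and~\ref{ap:ach}, and the lower bound in Appendix~\ref{ap:conv}.

The three terms of $B(P)$ correspond to an order of decoding. The leaders in $P$ decode first, and their caches leave a fraction $\pi(P)$ of the other files unknown. An unregistered user then decodes the remaining files in $D$. The last term is the interference that the other files cause to this user. If its cache were known, the same argument would give only $\eps\rho(O\setminus P)$ in place of $\rho_\eps(O\setminus P)$. The difference is the price of not reporting.

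\begin{remark}\label{r:necessary}
Admissibility cannot be dropped. Let two registered users with caching probability $q$ both request $W_1$, and let $D=\{2\}$ and $b=q$. The right-hand side of \eqref{e:main} is $(1-q)+(1-q)^2$, whereas Appendix~\ref{ap:known} shows that $R^*\ge(1-q)+(1-q)^2(1+q^2)$.
\end{remark}

\begin{remark}
The rates are unchanged if user $k$ caches exactly $\lfloor q_kF\rfloor$ random bits of each file, as in \cite{AYG}. With probability tending to one, either placement with slightly larger capacities can be thinned to the other, and the formulas are continuous in the capacities.
\end{remark}

The server may also know the individual capacities of the unregistered users, as it does in RANDOM DELIVERY. Let $b_n$ be the smallest caching probability among the unregistered users requesting $W_n$. The following case is proved in Appendix~\ref{ap:known}.

\begin{theorem}\label{t:known}
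Suppose that the server knows $b_n$ for each $n\in D$, that the registered users request distinct files outside $D$, and that $b^*=\max_{n\in D}b_n$ satisfies $b^*\le q_k$ for every registered user $k$. Then the optimal rate is
\begin{equation}\label{e:known}
\sum_{n\in D}(1-b_n)+\rho_{1-b^*}([1:L]).
\end{equation}
In particular, RANDOM DELIVERY is optimal when no user is registered and the requests and capacities are known.
\end{theorem}

\section{Comparison with the State-of-the-Art and Numerical Results}\label{s:comparison}

We first consider silent users, for which all demands are admissible. Label the registered users so that $q_1\le\cdots\le q_L$, extend \eqref{e:rho} to these labels, and write $\pi_j=\pi([1:j])$. Let $R_s$ be the maximum of $R^*$ over the registered requests when $D=[1:N]$. Enlarging $D$ cannot lower $R^*$. Hence, if $K-L\ge N$, then $R_s$ is also the worst-case rate when the unregistered users do report their requests.

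\begin{corollary}\label{c:silent}
With silent users, the optimal worst-case rate is
\begin{equation}\label{e:silent}
R_s=\max_{0\le j\le\min\{L,N\}}\Big\{\sum_{i=1}^{j}\pi_i+(N-j)(1-b)\pi_j\Big\}.
\end{equation}
If $L\ge N$ and all the registered users have caching probability $q$, then
\begin{equation}\label{e:equal}
R_s=\max\Big\{N(1-b),\ \frac{1-q}{q}\big(1-(1-q)^N\big)\Big\}.
\end{equation}
\end{corollary}

\begin{proof}
Here $O=\emptyset$, so $B(P)=\rho(P)+(N-|P|)\eps\pi(P)$. This is nonincreasing in each of the ordered capacities of $P$. For $|P|=j$, it is therefore at most the $j$-th term of \eqref{e:silent}. All these terms occur when the first $\min\{L,N\}$ users request distinct files.

For equal capacities, term $j+1$ minus term $j$ is $(1-q)^j[(1-q)b-(N-j)\eps q]$. The bracket increases with $j$, so the maximum is at $j=0$ or $j=N$.
\end{proof}

The first entry in \eqref{e:equal} is the rate that the silent users need on their own. The second is the optimal rate of \cite{YMA} for the registered users on their own. Running the two procedures one after the other costs the sum of these rates. The optimum is their maximum, which can be smaller by a factor of two.

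Now label all $K$ users by increasing capacity, register the first $L$, where $N\le L<K$, and take $b=q_{L+1}$. Even a server that knows every cache needs the worst-case rate $\rho([1:N])$, on account of the first $N$ users alone (see Appendix~\ref{ap:conv}).

\begin{corollary}\label{c:free}
In this setting, $R_s=\rho([1:N])$ if and only if
\begin{equation}\label{e:free}
(N-j)(1-q_{L+1})\le\rho([j+1:N])\qquad\text{for }j=0,\ldots,N-1 .
\end{equation}
Suppose that $q_k\le\alpha q_{k+1}$ for all $k<K$, where $\alpha=e^{-\lambda}<1$. Then \eqref{e:free} holds whenever
\[
L\ge N+\frac1\lambda\Big(\ln\frac1{e\lambda}\Big)^+ .
\]
In particular, $L=N$ suffices if $\alpha\le e^{-1/e}\approx0.692$.
\end{corollary}

\begin{proof}
The first claim follows from \eqref{e:silent} and the identity $\rho([1:N])=\rho([1:j])+\pi_j\rho([j+1:N])$. For the second, put $t=N-j$. The union bound gives
\[
t-\rho([j+1:N])\le\sum_{i=1}^t i\,q_{N+1-i}\le q_{L+1}\alpha^{L-N}\sum_{i=1}^t i\alpha^i\le t\,q_{L+1}\frac{\alpha^{L-N}}{e\lambda}\le t\,q_{L+1},
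\]
where we used $ie^{-\lambda i}\le1/(e\lambda)$.
\end{proof}

Corollary~\ref{c:free} covers the exponential profile $M_k=\alpha^{K-k}M$ of \cite{AYG}. For this profile, a number of reports that depends only on $N$ and $\alpha$ gives the optimal worst-case rate, however large $K$ is. The number of subfiles per file is then $2^L$ instead of $2^K$. In Example~1 of \cite{AYG}, where $N=2$, $K=4$ and $\alpha=1/2$, the rate $225/128\approx1.758$ obtained there from four reports is attained with users 3 and 4 silent.

Table~\ref{tab} evaluates \eqref{e:silent} for $N=4$, $K=12$ and $q_k=k/20$. It also lists the rate of RANDOM DELIVERY with the same information, which is $\sum_{i=1}^N(1-q_{\min\{i,L+1\}})$. With all twelve caches known, the scheme of \cite{AYG} has rate $3.5$ for these parameters, and the optimum is $3.113$. Two reports are enough to go below the former, and four are enough to reach the latter.

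\begin{table}[t]
\centering
\caption{Worst-case rates for $N=4$, $K=12$, $q_k=k/20$ and $b=q_{L+1}$}\label{tab}
\begin{tabular}{l|ccccc}
Number of registered users $L$ & 0 & 1 & 2 & 3 & 4\\ \hline
RANDOM DELIVERY & 3.800 & 3.650 & 3.550 & 3.500 & 3.500\\
Optimal rate $R_s$ & 3.800 & 3.600 & 3.400 & 3.230 & 3.113
\end{tabular}
\end{table}

Missing reports can be costly when the unregistered users have no advantage in capacity. Let $K\le N$ users with the same caching probability $q$ request distinct files, and let $u\ge1$ of them be unregistered, with known requests. By Theorem~\ref{t:known}, the optimal rate is
\[
u(1-q)+\frac{1-q}{q}\Big[1-\big(1-q(1-q)\big)^{K-u}\Big].
\]
With every cache known, it is $\frac{1-q}{q}[1-(1-q)^K]$. A single missing report thus costs nothing for $K=2$, costs $q^2(1-q)^2$ for $K=3$, and costs $1-q$ in the limit of large $K$.

\section{Conclusions}\label{s:conc}

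We have determined the optimal delivery rate under independent random placement when only some users report their caches, for all admissible demands, and when the server knows a common lower bound on the other capacities. The result covers every demand when the unregistered users are silent. It shows that, for sufficiently skewed capacities, only the $N$ users with the smallest caches need to report.

Two cases remain open. The first is that of demands that are not admissible, for which Remark~\ref{r:necessary} shows that \eqref{e:main} can be too small. The second is that of a server that knows the individual capacities and requests of the unregistered users, outside the range of Theorem~\ref{t:known}.

\appendices

\section{Two Lemmas}\label{ap:lemmas}

Let $\cI$ be a random subset of $O$, independent of $\cT$, that contains each element independently with probability $\eps$. Conditioning on the first element of $\cT\cap A$ and using $q_ky_k=1-q_k$ gives
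\begin{equation}\label{e:f1}
\rho(A)=\E\Lambda_A=\Gamma_0(A),\qquad\text{and}\qquad \rho_\eps(A)=\E\rho(A\cap\cI)\ \text{ for }A\subseteq O .
\end{equation}
Thus $\rho$ and $\rho_\eps$ are nondecreasing set functions. If every element of $A$ precedes every element of $A'$, and $y_k\ge\theta$ for all $k\in A$, then
\begin{equation}\label{e:f2}
\Gamma_\theta(A\cup A')=\rho(A)+\pi(A)\Gamma_\theta(A').
\end{equation}
For $k\notin A$ and $Z=\max\{\theta,\Lambda_A\}$, we also have
\begin{equation}\label{e:f3}
\Gamma_\theta(A\cup\{k\})-\Gamma_\theta(A)=q_k\E(y_k-Z)^+=\E(1-q_k-q_kZ)^+ ,
\end{equation}
which is nonincreasing in $q_k$.

For nonempty $S\subseteq O$, the total width of the blocks with this set $S$ is
\[
\nu_S=\int_0^\infty\Pr\{\cT\cap O\cap\cA_h=S\}\,dh .
\]
The first lemma will be used to count the equations that an unregistered user obtains.

\begin{lemma}\label{l:cut}
For every $s\ge0$ and every nonempty down-set $\cE$ of subsets of $O$,
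\begin{equation}\label{e:cut}
\rho(O)+s\,\mu_O(\cE)-\sum_{\emptyset\ne S\in\cE}\nu_Sb^{|S|}\le\Psi(s).
\end{equation}
\end{lemma}

\begin{proof}
The case $O=\emptyset$ is immediate, so let $O\ne\emptyset$.

\textit{Step 1.} We claim the following for any nondecreasing function $g$ on the subsets of a finite set, under any product measure. Among nonempty down-sets $\cE$, the quantity $\E[g1_\cE]$ is maximized by the family $2^A$ of all subsets of some set $A$.

We use induction on the size of the ground set, the empty case being trivial. Fix an element $k$, of probability $q$. For sets $S$ not containing $k$, let $g_0(S)=g(S)$ and $g_1(S)=g(S\cup\{k\})$. Define the sections $\cE_0\supseteq\cE_1$ of $\cE$ in the same way. If $\cE_1$ is empty, apply the induction hypothesis to $g_0$ and $\cE_0$. Otherwise, put $\bar g=(1-q)g_0+qg_1$. Pointwise,
\[
(1-q)g_01_{\cE_0}+qg_11_{\cE_1}\le\bar g\,\big((1-q)1_{\cE_0}+q1_{\cE_1}\big),
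\]
because the right side minus the left side is $q(1-q)(g_1-g_0)(1_{\cE_0}-1_{\cE_1})$. By induction, the expectation of the right side is at most $\E[\bar g1_{2^A}]$ for some $A$ not containing $k$. This equals $\E[g1_{2^{A\cup\{k\}}}]$, and the claim follows.

\textit{Step 2.} We have $\nu_S=\mu_O(S)c(S)$, where
\[
c(S)=\int_0^{\min_{k\in S}y_k}\frac{dh}{\pi(O\setminus\cA_h)}
\]
is nonincreasing in $S$. Let $g(S)=s-b^{|S|}c(S)$ for $S\ne\emptyset$, and let $g(\emptyset)$ be the least of these values. Then $g$ is nondecreasing. Every nonempty down-set contains $\emptyset$, so the left side of \eqref{e:cut} is $\E[g1_\cE]$ plus a constant. By Step 1, we may assume that $\cE=2^{O\setminus P}$ for some $P\subseteq O$.

By \eqref{e:Gamma} and \eqref{e:f1}, $\rho(A)=\sum_{S:\,S\cap A\ne\emptyset}\nu_S$ for $A\subseteq O$. A set $S$ disjoint from $P$ avoids $\cI$ with probability $b^{|S|}$. Hence the left side of \eqref{e:cut} equals
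\[
f(P)=s\pi(P)+\E\rho(P\cup\cI).
\]
If $P$ is a prefix, \eqref{e:f1} and \eqref{e:f2} show that $f(P)$ is the expression maximized in \eqref{e:Psi}.

\textit{Step 3.} It remains to show that a prefix maximizes $f$. By \eqref{e:f3}, for $k\in O\setminus A$,
\begin{equation}\label{e:marginal}
f(A\cup\{k\})-f(A)=q_k\Big[b\,\E\big(y_k-\Lambda_{(A\cup\cI)\setminus\{k\}}\big)^+-s\pi(A)\Big].
\end{equation}
Let $P$ be a maximizer of largest size, and suppose that $i<k$ with $i\in O\setminus P$ and $k\in P$. Put $a=\E(y_k-\Lambda_{(P\cup\cI)\setminus\{k\}})^+$. Since $f(P)\ge f(P\setminus\{k\})$, we have $ba\ge s\pi(P\setminus\{k\})$.

On the event $k\notin\cT$, we have $\Lambda_{(P\cup\cI)\setminus\{i\}}\le\Lambda_{(P\cup\cI)\setminus\{k\}}$, and the latter variable is independent of this event. As $y_i\ge y_k$, it follows that
\[
b\,\E\big(y_i-\Lambda_{(P\cup\cI)\setminus\{i\}}\big)^+\ge(1-q_k)ba\ge s\pi(P).
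\]
By \eqref{e:marginal}, $P\cup\{i\}$ is a larger maximizer, a contradiction.
\end{proof}

We record one calculation about \eqref{e:Psi}. Let $P\neq O$ be a prefix, let $i$ be the first element of $O\setminus P$, and put $\rho'=\rho_\eps(O\setminus(P\cup\{i\}))$. Then $\rho_\eps(O\setminus P)=\eps(1-q_i)+(1-\eps q_i)\rho'$, and therefore
\begin{equation}\label{e:extend}
f(P)-f(P\cup\{i\})=\pi(P)\,q_i\,(s+b\rho'-by_i).
\end{equation}

\begin{lemma}\label{l:theta}
The smallest $\theta\ge0$ satisfying \eqref{e:theta} has $\Gamma_\theta([1:m])\le\max_PB(P)$.
\end{lemma}

\begin{proof}
If $\theta=0$, then $\Gamma_\theta([1:m])=\rho([1:m])\le B([1:m])$. Let $\theta>0$. By continuity, \eqref{e:theta} holds with equality for some $J$.

Order the files in $D$ by the labels of their leaders, with the files that have no leader placed last. By \eqref{e:f3}, replacing a file of $J$ by a later one does not increase the left side of \eqref{e:theta}. We may thus assume that $J$ consists of the last $|J|$ files. Put $s=\eps|J|$, and let the prefix $P$ attain $\Psi(s)$. If $J=D$, then $\Gamma_\theta([1:m])=\Psi(s)=B(P)$, and we are done.

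Otherwise, let $n$ be the last file of $D\setminus J$. Since $\Psi(s+\eps)\ge\Psi(s)+\eps\pi(P)$, applying \eqref{e:theta} to $J\cup\{n\}$ gives
\begin{equation}\label{e:increment}
\Gamma_\theta\big(O\cup\ell(J\cup\{n\})\big)-\Gamma_\theta\big(O\cup\ell(J)\big)\ge\eps\pi(P)>0 .
\end{equation}
So $n$ has a leader $k$, and $y_k>\theta$ by \eqref{e:f3}. Consequently, every file of $D\setminus J$ has a leader in $[1:k]$, while $\ell(J)\subseteq[k+1:m]$.

We claim that $O\cap[1:k]\subseteq P$. If not, the first element $i$ of $O\setminus P$ satisfies $i<k$. Let $Z=\max\{\theta,\Lambda_{(O\setminus P)\cup\ell(J)}\}$, and note that $Z\le y_i$. By \eqref{e:f2}, the equality in \eqref{e:theta} says that $\E Z=s+\rho_\eps(O\setminus P)$. Since $P$ is a maximizer, \eqref{e:extend} gives $s+b\rho'\ge by_i$. Hence
\[
\E Z\ge s+\rho'\ge by_i .
\]
Every user in $P$ has height at least $y_k$. By \eqref{e:f3}, the left side of \eqref{e:increment} is therefore
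\[
\pi(P)\,q_k\E(y_k-Z)^+\le\pi(P)\,q_ky_k\,\E\Big(1-\frac{Z}{y_i}\Big)\le\pi(P)(1-q_k)\eps<\eps\pi(P).
\]
This contradicts \eqref{e:increment}, and proves the claim.

Let $P_1=O\cap[1:k]$ and $P_2=P\setminus P_1$. Then $O\cup\ell(J)=P_1\cup[k+1:m]$. Apply \eqref{e:f2} to both sides of the equality in \eqref{e:theta}, and cancel the contribution of $P_1$. This gives
\[
\Gamma_\theta([k+1:m])=\rho(P_2)+\pi(P_2)\big[s+\rho_\eps(O\setminus P)\big].
\]
Applying \eqref{e:f2} once more, we obtain
\[
\Gamma_\theta([1:m])=\rho([1:k])+\pi([1:k])\,\Gamma_\theta([k+1:m])=B([1:k]\cup P_2).
\]
The last equality holds because the files of $D$ not requested by $[1:k]\cup P_2$ are exactly those in $J$.
\end{proof}

\section{Achievability in Theorem~\ref{t:main}}\label{ap:ach}

The numbers of blocks, strings and subfiles do not depend on $F$. We condition on a placement in which all the counts used below are within $o(F)$ of their means, which happens with probability tending to one. The remaining randomness is that of the coefficients.

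\subsection{Rate}

A layer below $\theta$ has only open blocks, and contributes $h''-h'$ to the rate. A layer above $\theta$ contributes
\[
(h''-h')\big[1-\pi(O\cap\cA)+\pi(O\cap\cA)\big(1-\pi(G\cap\cA)\big)\big]=(h''-h')\big(1-\pi(\cA)\big).
\]
By \eqref{e:Gamma} and Lemma~\ref{l:theta}, the total rate is at most
\[
\Gamma_\theta([1:m])+N\delta+o(1)\le\max_PB(P)+N\delta+o(1).
\]

\subsection{The Omitted Strings}

Every user can compute the omitted strings, by the argument of \cite[Lemma~1]{YMA}, which we repeat. Fix a closed block and a set $T\subseteq G$ with no active leader. If no group is active, then $X^\beta_T=0$.

Otherwise, let $T^+=T\cup(G\cap\cA)$. Take the XOR of $X^\beta_{T^+\setminus E}$ over all the sets $E\subseteq T^+$ consisting of exactly one user from each active group. These strings have equal lengths, since the users in a group have equal caching probabilities. A term $U^\beta_{d_k,T^+\setminus(E\cup\{k\})}$ occurs exactly twice: the second occurrence is obtained by exchanging $k$ with the member of $E$ in its group. The XOR is therefore zero. The choice $E=G\cap\cA$ gives $X^\beta_T$, and every other choice gives a transmitted string. From now on, we treat all the strings as received.

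\subsection{Registered Users}

Let $k\in O$. In each block with $k\in S$, user $k$ has cached every bit that enters a $U$ or $V$ string. It has also cached the bits of $Y^\beta_T$ intended for the other users in $S$. It thus recovers all its missing bits.

Let $k\in G_n$, and let $j$ be its leader. In each block in which $k$ is active, and for each $T\ni k$, the user knows every term of \eqref{e:X} except $U^\beta_{n,T\setminus\{k\}}$. It therefore obtains $U^\beta_{n,T}$ for all $T\not\ni k$. Decoding can fail only if some nonzero vector $x$, supported on its missing bits of $W_n$, is mapped to zero by all these combinations and by those in the last line of Algorithm~\ref{a:delivery}.

Let $\cU$ be the family of sets $Q$ such that $x$ is nonzero on $W_{n,Q}$. At most $2^{\mu(\cU)F+o(F)}$ vectors have a given family $\cU$. Fix a layer $(h',h'')$ below $y_j$. For each $Q\in\cU$, the string $U^\beta_{n,T}$ with $S=Q\cap O\cap\cA$ and $T=Q\cap G$ is uniform when evaluated at $x$. The distinct strings obtained in this way are independent, and their total length is at least $(h''-h')\mu(\cU)F/y_j-O(1)$.

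Summing over the layers, we see that $x$ is mapped to zero with probability at most $2^{-(\mu(\cU)+\delta)F+O(1)}$. A union bound over $x$ and $\cU$ bounds the error probability by $2^{-\delta F+o(F)}$.

\subsection{Unregistered Users}

We show that an unregistered user decodes all the files in $D$. Each bit of $Y^\beta_T$ is the XOR of at most $|S|$ bits of files outside $D$, and no file bit is used twice. The user therefore knows at least a fraction $b^{|S|}-o(1)$ of the bits of $Y^\beta_T$. It keeps these positions of $X^\beta_T$ and cancels $Y^\beta_T$ from them. When $S=\emptyset$, it keeps every position. The retained equations involve only the files in $D$.

Let $x$ be a nonzero vector supported on the user's missing bits of these files. For $n\in D$, let $\cD_n$ be the down-set generated by the sets $Q$ such that $x$ is nonzero on $W_{n,Q}$. At most $2^{\sigma F+o(F)}$ vectors have given down-sets $(\cD_n)_{n\in D}$, where
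\[
\sigma=\eps\sum_{n\in D}\mu(\cD_n).
\]
It suffices to find $\sigma F-o(F)$ retained bits that are jointly uniform when evaluated at $x$. The last line of Algorithm~\ref{a:delivery} adds $\lfloor\delta F\rfloor$ more, and a union bound then applies as before.

For $S\subseteq O$ and $u\in(0,1)$, define
\[
a_n(S)=\mu_G\{T:S\cup T\in\cD_n\},\qquad
J_u=\{n\in D:a_n(\emptyset)>u\},\qquad
\cE_u=\{S:\max_na_n(S)>u\}.
\]
Each $a_n$ is nonincreasing in $S$. Hence $\cE_u$ is a down-set, and it is nonempty exactly when $J_u$ is. Moreover,
\begin{equation}\label{e:unknowns}
\sigma=\eps\int_0^1\sum_{n\in D}\mu_O\{S:a_n(S)>u\}\,du\le\int_0^1\eps|J_u|\,\mu_O(\cE_u)\,du .
\end{equation}
Different blocks have independent coefficients, so we count their uniform bits separately. The counts below are divided by $F$, and $o(1)$ terms are omitted.

\textit{Open blocks.} If $S\cup T\in\cD_n$ for some $n$, then $V^\beta_T$ is uniform at $x$. These strings are independent of each other and of the $U$ strings. The block thus contributes at least
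\begin{equation}\label{e:open}
w_\beta b^{|S|}\max_na_n(S)=w_\beta b^{|S|}\int_0^11\{S\in\cE_u\}\,du .
\end{equation}

\textit{Closed blocks.} List the files with active leaders as $n_1,n_2,\ldots$, in nonincreasing order of $a_n(\emptyset)$, and let $k_1,k_2,\ldots$ be their leaders. At stage $i$, select the strings $X^\beta_{T\cup\{k_i\}}$ with $T\in\cD_{n_i}$ and $T\subseteq G\setminus\{k_1,\ldots,k_i\}$. No string is selected twice.

Such a string contains $U^\beta_{n_i,T}$, which is uniform at $x$. Any other string containing $U^\beta_{n_i,T}$ has an index set that avoids $k_1,\ldots,k_i$, so it can be selected only at a later stage. Each selected string therefore contains a uniform term that is absent from all the other strings selected up to its stage. Hence the selected strings are jointly uniform.

Harris' inequality \cite{Harris} states that two down-sets are positively correlated under a product measure. We apply it to the conditions $T\in\cD_{n_i}$ and $T\cap\{k_1,\ldots,k_i\}=\emptyset$. The total length of the selected strings is then at least
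\begin{align}
w_\beta\sum_ia_{n_i}(\emptyset)\frac{\pi(\{k_1,\ldots,k_i\})}{y_{k_i}}
&=w_\beta\sum_ia_{n_i}(\emptyset)\,q_{k_i}\pi(\{k_1,\ldots,k_{i-1}\})\nonumber\\
&=w_\beta\int_0^1\big(1-\pi(\ell(J_u)\cap\cA)\big)\,du .\label{e:closed}
\end{align}

\textit{Total.} Add \eqref{e:open} and \eqref{e:closed} over all the blocks, and consider the integrand at a point $u$ with $J=J_u\ne\emptyset$. The blocks with $S=\emptyset$ contribute
\[
\int_0^\theta\pi(O\cap\cA_h)\,dh+\int_\theta^\infty\pi(O\cap\cA_h)\big(1-\pi(\ell(J)\cap\cA_h)\big)\,dh=\Gamma_\theta(O\cup\ell(J))-\rho(O).
\]
The other blocks contribute $\sum_{\emptyset\ne S\in\cE_u}\nu_Sb^{|S|}$. By \eqref{e:theta} and Lemma~\ref{l:cut}, the sum is at least
\[
\Psi(\eps|J|)-\rho(O)+\sum_{\emptyset\ne S\in\cE_u}\nu_Sb^{|S|}\ge\eps|J|\,\mu_O(\cE_u).
\]
By \eqref{e:unknowns}, the total is at least $\sigma$, as required. Letting $\delta\to0$ completes the proof of achievability.

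\section{The Lower Bound in Theorem~\ref{t:main}}\label{ap:conv}

Admissibility is not assumed here, and all the users have their original caches. Let $\Omega_n$ be the set of bit positions of $W_n$, and let $\Omega=\bigcup_n\Omega_n$. For $E\subseteq\Omega$, let $W[E]$ denote the bits in $E$. For a fixed value of $\omega$, define
\[
r(E)=H\big(X\mid W[\Omega\setminus E]\big).
\]
The function $r$ is nonnegative and nondecreasing, and $r(\Omega)\le RF$. It is also submodular, because $r(E)=H(X,W[\Omega\setminus E])-|\Omega\setminus E|$. We use two known inequalities, and include their proofs.

The first is the decoding step of the acyclic bound for index coding \cite{BarYossef}, applied to caching in \cite{WanUncoded,YMA}. For all $E,C\subseteq\Omega$ and every $n$,
\begin{equation}\label{e:step}
r(E)\ge|(E\setminus C)\cap\Omega_n|+r\big(E\setminus(C\cup\Omega_n)\big)-H\big(W_n\mid X,W[C]\big).
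\end{equation}
To see this, put $E'=E\setminus C$. Then
\[
r(E)\ge r(E')=I\big(X;W[E'\cap\Omega_n]\mid W[\Omega\setminus E']\big)+r(E'\setminus\Omega_n).
\]
The mutual information is at least $|E'\cap\Omega_n|-H(W_n\mid X,W[C])$, since $C\subseteq\Omega\setminus E'$. If $C$ is the cache of a user that decodes $W_n$, the last term of \eqref{e:step} has mean $o(F)$ by Fano's inequality.

The second is the sampling inequality used in \cite{Kao}; for general submodular functions, see \cite{FMV}. Let $E_1,\ldots,E_t$ be disjoint. Let $E_i(\eps)$ keep each element of $E_i$ independently with probability $\eps$, and let $\cI'$ keep each index in $[1:t]$ independently with probability $\eps$. Then
\begin{equation}\label{e:sample}
\E\,r\Big(\bigcup_{i=1}^tE_i(\eps)\Big)\ge\E\,r\Big(\bigcup_{i\in\cI'}E_i\Big).
\end{equation}
Indeed, fix a set $E_0$ disjoint from $E_i$, and add the sampled elements of $E_i$ to it in a fixed order. By submodularity, each increment is at least what it would be if all the earlier elements of $E_i$ were present. Hence $\E\,r(E_0\cup E_i(\eps))\ge\eps\,r(E_0\cup E_i)+(1-\eps)r(E_0)$. Applying this to each $i$ in turn proves \eqref{e:sample}.

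Now fix $P\subseteq[1:m]$. Start from $E=\Omega$, and apply \eqref{e:step} to the users in $P$ in increasing order. Taking expectations gives
\begin{equation}\label{e:first}
RF\ge F\rho(P)+\E\,r(E^*)-o(F),
\end{equation}
where $E^*$ consists of the positions in the files outside $d(P)$ that no user in $P$ has cached. In particular, $R\ge\rho(P)$, whether or not unregistered users are present.

Let $C_0$ contain each position independently with probability $b$, independently of the library and of $\omega$. The message $X$ does not depend on the caches of the unregistered users. A user with cache $C_0$ can therefore run the decoder for each request in $D$, and recover all these files. Conditioning on $C_0$ does not change $r$. Apply \eqref{e:step} with $C=C_0$ to each file in $D\setminus d(P)$. By monotonicity of $r$,
\begin{equation}\label{e:second}
\E\,r(E^*)\ge F\pi(P)\,\eps\,|D\setminus d(P)|+\E\,r\Big(\bigcup_{k\in O\setminus P}(E^*\cap\Omega_{d_k})\setminus C_0\Big)-o(F).
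\end{equation}

Given $\omega$, removing $C_0$ keeps each position independently with probability $\eps$. By \eqref{e:sample}, the expectation on the right of \eqref{e:second} is at least
\[
\E\,r\Big(\bigcup_{k\in\cI\setminus P}E^*\cap\Omega_{d_k}\Big).
\]
For each value of $\cI$, apply \eqref{e:step} to the users in $\cI\setminus P$ in increasing order. This bounds the last expression from below by
\[
F\pi(P)\,\E\rho(\cI\setminus P)-o(F)=F\pi(P)\rho_\eps(O\setminus P)-o(F).
\]
Together with \eqref{e:first} and \eqref{e:second}, this gives $R\ge B(P)$, and completes the proof of Theorem~\ref{t:main}.

\section{Proofs of Theorem~\ref{t:known} and Remark~\ref{r:necessary}}\label{ap:known}

\subsection{Theorem~\ref{t:known}}

Here $O=[1:L]$. Put $b=b^*$ and $\eps=1-b^*$, and choose $n^*\in D$ with $b_{n^*}=b^*$.

For achievability, send $(1-b_n+\delta)F$ random combinations of each file $n\in D\setminus\{n^*\}$. Serve the registered users and the requesters of $W_{n^*}$ by Algorithm~\ref{a:delivery}, with $\{n^*\}$ in place of $D$. Condition \eqref{e:theta} becomes $\Gamma_\theta(O)\ge\Psi(\eps)$. Since $\Gamma_0(O)=\rho(O)\le\Psi(\eps)$, it holds with equality, and the algorithm approaches the rate $\Psi(\eps)$.

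The assumption $b\le q_i$ is equivalent to $\eps\ge by_i$. By \eqref{e:extend} with $s=\eps$, the empty prefix is thus a maximizer, and $\Psi(\eps)=\eps+\rho_\eps(O)$. The total rate approaches \eqref{e:known}.

For the converse, attach an independent uniform variable $\xi_e\in[0,1]$ to each position $e$, and let $C_n=\{e:\xi_e\le b_n\}$. Each $C_n$ has the law of the cache of an unregistered user requesting $W_n$, so it allows $W_n$ to be decoded. Apply \eqref{e:step} with $C=C_n$ to the files $n\in D$, in nondecreasing order of $b_n$. The caches are nested, so file $n$ contributes $(1-b_n)F-o(F)$ in expectation. The remaining set contains each position of the files outside $D$ independently with probability $\eps$. As in Appendix~\ref{ap:conv}, it contributes at least $F\rho_\eps(O)-o(F)$.

\subsection{Remark~\ref{r:necessary}}

Put $p=1-q=\eps$. Applying \eqref{e:step} to the unregistered user gives
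\[
RF\ge pF+\E\,r(\Omega_1\setminus C_0)-o(F).
\]
Discard the positions cached by both registered users. Apply \eqref{e:sample} to the three remaining subfiles $W_{1,\emptyset}$, $W_{1,\{1\}}$ and $W_{1,\{2\}}$, whose expected sizes are $p^2F$, $pqF$ and $pqF$.

If $W_{1,\{1\}}$ is kept, apply \eqref{e:step} to user 2; otherwise, apply it to user 1. This counts $W_{1,\emptyset}$ whenever it is kept, which has probability $p$. It also counts one of the other two subfiles whenever at least one is kept, which has probability $1-q^2$. Therefore,
\[
R\ge p+p^3+(1-q^2)pq=p+p^2(1+q^2).
\]

\end{document}
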